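# Minimax Regret at the Optimal Diversity Discount for Diversified Multinomial Logit Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In the diversified multinomial logit (DMNL) contextual bandit, a submodular diversity score of the assortment enters the choice probabilities with an unknown weight. Ann, Hwang, and Oh (2026) proved a $(1-\frac1{e+1})$-approximate regret bound of $\tilde O(d\sqrt{T/K})$ for dimension $d$, assortment size $K$, and horizon $T$. They assume strict submodularity, non-degenerate features, and a diversity weight bounded away from zero. We improve both the factor and the rate, and we remove all three assumptions.

Our polynomial-time algorithm, AC-DMNL, competes with the exact optimum of the model in which only the diversity weight is discounted by $1-1/e$. Its regret against this benchmark is $\tilde O(d\sqrt T/K+\sqrt{T/K})$, with no additive term. The same bound follows for $\gamma$-approximate regret with $\gamma=\frac{K+1}{K+e^{1/e}}$, which tends to one as $K$ grows. The rate is minimax optimal for the discounted benchmark up to one logarithmic factor, and no larger constant can replace $1-1/e$ unless $\mathrm{NP}=\mathrm{RP}$.

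## 1 Introduction

A recommender system shows a user several items, records which one is chosen, if any, and uses the answer to compose later assortments. The multinomial logit (MNL) bandit is the usual model of this interaction. In that model an item matters only through its own utility, so a page of near-duplicates is as attractive as a varied page of equally relevant items. The DMNL model of Ann et al. (2026) separates the two cases: a monotone submodular diversity score, multiplied by an unknown weight $\lambda^*$, makes the outside option less attractive.

Exact optimization in this model is intractable, so Ann et al. compare their algorithm, OFU-DMNL, with a fraction $\gamma=1-\frac1{e+1}\approx0.73$ of the optimal reward. This benchmark weakens as assortments grow. Under the standard boundedness assumption, every set of $K$ items earns at least $K/(K+e)$, which exceeds $\gamma$ once $K\ge8$. The benchmark also discounts relevance, although relevance alone is easy to optimize. We ask how much of the optimum an efficient learner must give up, and how quickly it can learn the rest.

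Our contributions are the following.

- **Approximation guarantee.** A local search retains the full relevance term and more than a $1-1/e$ fraction of the diversity term (Theorem 1). This leads to a stronger benchmark, in which only $\lambda^*$ is discounted.
- **Algorithmic design.** AC-DMNL randomizes between two assortments. The *anchor* is optimistic about relevance and pessimistic about diversity, and the *challenger* is the reverse. The surplus of each covers the deficit of the other.
- **Regret guarantee.** The regret at discount $1-1/e$ is $O\big(\frac{d+\sqrt K}{K}\sqrt T\log\frac T\delta\big)$ with probability $1-\delta$ (Theorem 3). Contexts and diversity functions may be chosen adaptively.
- **Matching lower bounds.** Both terms of the rate are necessary, and the discount is the best constant attainable in polynomial time. With no discount, even a computationally unbounded learner incurs $\Omega(d\sqrt{T/K})$ over long horizons (Theorem 2).

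| | Ann et al. (2026), Theorem 3 | Theorem 3 below |
|---|---|---|
| Factor $\gamma$ | $1-\frac1{e+1}$ | $\frac{K+1}{K+e^{1/e}}\ge1-\frac{0.45}{K}$ |
| Leading term | $d\sqrt{T/K}$ | $d\sqrt T/K+\sqrt{T/K}$ |
| Additive term | $\kappa^{-1}\big(d^2+\sqrt d/(l\omega)\big)$, where $\kappa^{-1}=\Theta(K^2)$ | none |
| Diversity function | $\omega$-strict submodular, non-constant | submodular |
| Diversity weight | $\lambda^*>l>0$ | $\lambda^*\ge0$ |
| Features | span $\mathbb R^d$ in every round | no spanning condition |
| Selection cost per round | $O(NK)$ evaluations | a higher-degree polynomial |

## 2 Related Work

**Contextual MNL bandits.** Chen et al. (2020) proved an $\tilde O(d\sqrt T)$ upper bound using a bonus built from the feature covariance of the assortment. They also proved an $\Omega(d\sqrt T/K)$ lower bound. For uniform revenues, Lee and Oh (2024) obtained $\tilde O(d\sqrt{T/K}+d^2/\kappa)$; we discuss their lower bound after Theorem 3. Lee and Oh (2025) and Han et al. (2025) sharpened the confidence sets. None of these works has a diversity term, and the only DMNL guarantee we know of is that of Ann et al. (2026). Our test for $\lambda^*$ adapts the action-centering idea of Greenewald et al. (2017) and Krishnamurthy et al. (2018) to a nonlinear link.

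**Submodular maximization and submodular bandits.** Our search uses a version of the non-oblivious potential of Filmus and Ward (2014), with partial enumeration as in Nemhauser and Wolsey (1978). Sviridenko et al. (2017) showed that for a submodular plus a linear function, the factor $1-1/e$ need only apply to the submodular part. Mitra et al. (2021) proved a continuous analogue with a concave part. We need a discrete statement whose additive error can be made arbitrarily small, because any fixed error gives linear regret. Our exploration bonus is a max-sum dispersion, for which Borodin et al. (2012) and Cevallos et al. (2017) analyzed local search. Contextual submodular bandits (Yue and Guestrin, 2011; Foster and Rakhlin, 2021) apply the approximation factor to the entire reward.

## 3 Preliminaries

### 3.1 Notations and Definitions

Let $\sigma(y)=1/(1+e^{-y})$ and $\|x\|_V=\sqrt{x^\top Vx}$. We write $S+j$ for $S\cup\{j\}$ and $S-j$ for $S\setminus\{j\}$. The family of $K$-element subsets of $[N]$ is $\mathcal S_K$. The unsubscripted letters $c,C$ denote positive absolute constants that may change from line to line.

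### 3.2 Problem Setting

**DMNL contextual bandits.** Let $2\le K\le N$; the case $K=1$ is an $N$-armed logistic bandit. In round $t$ the agent receives features $x_{t1},\dots,x_{tN}\in\mathbb R^d$ and a value oracle for a monotone submodular function $g_t:2^{[N]}\to\mathbb R_{\ge0}$. Both may depend on the past. The agent offers $S_t$ with $|S_t|\le K$ and observes a choice $i_t\in S_t\cup\{0\}$, where $0$ is the outside option.

Put $z_{ti}(S)=[x_{ti},g_t(S)]$ for $i\in S$, and $z_{t0}(S)=0$. The choice has law $p_t(\cdot\mid S_t,w^*)$, where $w^*=[\theta^*,\lambda^*]$ is unknown and
$$p_t(i\mid S,w)=\frac{\exp(z_{ti}(S)^\top w)}{\sum_{j\in S\cup\{0\}}\exp(z_{tj}(S)^\top w)}.$$
The expected reward is the probability that some item is chosen:
$$R_t(S,\theta,\lambda)=\sigma\big(L_t(S,\theta)+\lambda g_t(S)\big),\qquad L_t(S,\theta)=\log\sum_{i\in S}e^{x_{ti}^\top\theta}.$$

**Assumption 1 (Boundedness).** We have $\|w^*\|_2\le1$, $\lambda^*\ge0$, $\|x_{ti}\|_2\le1$, and $g_t(S)\le1$ whenever $|S|\le K$.

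**$\rho$-discounted regret.** For $\rho\in[0,1]$, define
$$\mathcal R_\rho(T)=\sum_{t=1}^T\Big[\max_{S\in\mathcal S_K}R_t(S,\theta^*,\rho\lambda^*)-R_t(S_t,\theta^*,\lambda^*)\Big].$$
By monotonicity, allowing smaller sets in the maximum would not change it, so $\mathcal R_1$ is the exact regret. The $\gamma$-approximate regret $\mathcal R^\gamma(T)$ of Ann et al. uses the benchmark $\gamma\max_SR_t(S,\theta^*,\lambda^*)$ instead.

**Proposition 1.** Under Assumption 1, $\mathcal R^\gamma(T)\le\mathcal R_\rho(T)$ for $\gamma=\frac{K+1}{K+e^{1-\rho}}$.

*Proof.* Take an optimal $S\in\mathcal S_K$. Put $W=e^{L_t(S,\theta^*)}\ge K/e$ and $u=\lambda^*g_t(S)\in[0,1]$. Then
$$\frac{R_t(S,\theta^*,\rho\lambda^*)}{R_t(S,\theta^*,\lambda^*)}=1-\frac{e^{-\rho u}-e^{-u}}{W+e^{-\rho u}}.$$
The function $e^{-\rho u}-e^{-u}$ is nondecreasing on $[0,1]$, because $\rho e^{1-\rho}\le1$. The ratio is therefore smallest at $u=1$ and $W=K/e$, where it equals $\gamma$. ∎

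## 4 Main Results

### 4.1 Approximation Guarantee of Seeded Local Search

Fix a round and drop the index $t$. Set
$$\eta=1+\frac{3.2}K,\qquad\tau=\eta^{-2},\qquad s=\min\{7,K\}.$$
Let $P\subseteq S\in\mathcal S_K$; we call $P$ the *seed*. For $u\in[0,1]$, the random set $S^u$ contains $P$ and includes each item of $S\setminus P$ independently with probability $u$. Define
$$G_P(S)=\frac1\eta\int_0^1e^{\tau(u-1)}\,\frac{\mathbb E\,g(S^u)-g(P)}{u}\,du.$$

Given a set function $\Psi$ and an accuracy $\varepsilon\in(0,1]$, the routine $\mathrm{LS}(\theta,\lambda,P,\Psi)$ runs a local search on
$$\Phi(S)=L(S,\theta)+\lambda G_P(S)+\Psi(S).$$
It returns a *local optimum*: a set $S\in\mathcal S_K$ containing $P$ such that
$$\Phi(S-i+o)\le\Phi(S)+\varepsilon/K\qquad\text{for all }i\in S\setminus P,\ o\notin S.\tag{1}$$
Lemma B.2 gives a randomized polynomial-time implementation. The guarantees without and with a seed involve
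$$\rho_-=1-e^{-\tau}\ \ge\ 1-\frac1e-\frac{6.4}K,\qquad\rho_+=1-\Big(1-\frac sK\Big)e^{-\tau}\ \ge\ 1-\frac1e+\frac1{5K}.\tag{2}$$

**Theorem 1 (Approximation guarantee).** Let $\|\theta\|_2\le1$, $\lambda\ge0$, and $\Psi=0$. Take one local optimum for each seed of size $s$, and let $S$ maximize $L(S,\theta)+\lambda g(S)$ among them. Then, for every $O\in\mathcal S_K$,
$$L(S,\theta)+\lambda g(S)\ \ge\ L(O,\theta)+\rho_+\lambda g(O)-3\varepsilon.$$

The curvature of the logarithm costs only a relative $O(1/K)$ of the diversity term, and the seed gains slightly more than that. Appendix B proves the theorem and the inequalities in (2).

### 4.2 Algorithm

Let $\iota=\log(4T/\delta)$, $\varepsilon=T^{-1/2}$, and $\beta=c_0\sqrt{d\iota}$. We use
$$\alpha=10^{-3},\qquad c_3=8000,\qquad c_2=3+126c_3,\qquad c_1=3+63(3c_2+1)/\alpha,$$
together with sufficiently large absolute constants $c_0,c_4$. We have not optimized these values.

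**Parameter estimation.** Let $\hat w_t=[\hat\theta_t,\hat\lambda_t]$ maximize the concave log-likelihood $\mathcal L_t(w)=\sum_{k<t}\log p_k(i_k\mid S_k,w)$ over the unit ball, up to additive error $1$. Writing $A_t$ for the anchor of round $t$, set
$$M_t=\frac1{K^2}\sum_{i,j\in A_t\cup\{0\}}\big(z_{ti}(A_t)-z_{tj}(A_t)\big)\big(z_{ti}(A_t)-z_{tj}(A_t)\big)^\top,$$
$$V_t=I_{d+1}+\sum_{k<t}M_k,\qquad U_t=\beta\sqrt{\operatorname{tr}(V_t^{-1}M_t)}.$$
We measure the uncertainty in comparing two items by the pseudometric
$$D_t(i,j)=\beta\,\big\|[x_{ti}-x_{tj},0]\big\|_{V_t^{-1}}.$$
A set argument denotes an average, so $D_t(S,S')=K^{-2}\sum_{i\in S,j\in S'}D_t(i,j)$. These averages also satisfy the triangle inequality.

**Anchor and challenger.** The algorithm maintains an interval $[\underline\lambda,\underline\lambda+\Delta]$ for $\lambda^*$. The anchor $A_t$ uses the lower endpoint and receives a bonus for containing items that are hard to compare. The challenger $B_t$ may use an inflated diversity weight, and it is penalized for its distance from the anchor.

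**Testing the diversity weight.** Put $h_t=g_t(B_t)-g_t(A_t)$ and $\hat q_t=p_t(0\mid A_t,\hat w_t)$. At the midpoint of the interval, the predicted difference in log-odds and the predicted ratio of no-purchase probabilities are
$$\tilde r_t=L_t(B_t,\hat\theta_t)-L_t(A_t,\hat\theta_t)+\big(\underline\lambda+\tfrac\Delta2\big)h_t,\qquad Q_t=\hat q_t+(1-\hat q_t)e^{\tilde r_t}.$$
Let $a_t\in\{0,1\}$ be the coin that selects the anchor. The test statistic is
$$Z_t=h_t\,\mathbf 1\{i_t=0\}\Big(\frac{a_t}\alpha-Q_t\frac{1-a_t}{1-\alpha}\Big).$$
We call round $t$ *informative* if
$$\Delta|h_t|>c_3\big(D_t(A_t,B_t)+U_t\big).\tag{3}$$

> **Algorithm 1: AC-DMNL**
>
> Initialize $\underline\lambda=0$, $\Delta=1$, and $J=Z=0$. For $t=1,\dots,T$:
>
> 1. Compute $\hat w_t$ and $D_t$.
> 2. Set $A_t=\mathrm{LS}\big(\hat\theta_t,\underline\lambda,\emptyset,\ S\mapsto c_1D_t(S,S)\big)$.
> 3. For each $\lambda\in\{\underline\lambda,\underline\lambda+2\Delta\}$ and each seed $P$ of size $s$, run $\mathrm{LS}\big(\hat\theta_t,\lambda,P,\ S\mapsto-c_2D_t(S,A_t)\big)$. Give the output $S$ the index
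> $$L_t(S,\hat\theta_t)+\lambda\big(g_t(S)-g_t(A_t)\big)-\tfrac{c_2}3D_t(S,A_t).$$
> Let $B_t$ be an output of largest index.
> 4. Draw $a_t\sim\mathrm{Bernoulli}(\alpha)$. Offer $A_t$ if $a_t=1$ and $B_t$ otherwise. Observe $i_t$.
> 5. If (3) holds, add $h_t^2$ to $J$ and $Z_t$ to $Z$.
> 6. If $J\ge c_4K\iota/\Delta^2$, end the current *phase*. Delete the bottom quarter of the interval if $Z>0$ and the top quarter otherwise, update $\underline\lambda$ and $\Delta$, and reset $J=Z=0$.

### 4.3 Regret Bound

We begin with the limits that any policy faces.

**Theorem 2 (Lower bounds).** Consider instances that satisfy Assumption 1.

(a) Let $\rho\in[\frac12,1]$ and $T\ge\max\{d^2,K\}$. For every policy there is an instance with $\mathbb E\,\mathcal R_\rho(T)\ge c\big(d\sqrt T/K+\sqrt{T/K}\big)$.

(b) Let $T\ge d^2K^3$. For every policy there is an instance with $\mathbb E\,\mathcal R_1(T)\ge c\,d\sqrt{T/K}$.

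(c) Fix $\rho\in(1-1/e,1]$ and $a>0$. Suppose a polynomial-time policy achieves $\mathcal R_\rho(T)\le\mathrm{poly}(N,d)\,T^{1-a}$ with probability at least $1/2$, for all $K$ and all instances. Then $\mathrm{NP}=\mathrm{RP}$.

**Discussion of Theorem 2.** The first term in (a) is the MNL lower bound of Chen et al. (2020). The second arises because $\lambda^*$ is visible only through the outside option, which a user facing $K$ items takes with probability $\Theta(1/K)$. In (b), the diversity function penalizes the mixed assortments that would reveal $\theta^*$ quickly. The proof is in Appendix C.

Our main result matches (a) at the discount identified in (c).

**Theorem 3 (Regret upper bound of AC-DMNL).** Let Assumption 1 hold and let $\delta\in(0,1)$. Algorithm 1 runs in time polynomial in $N$, $d$, $T$, and $\log(1/\delta)$. With probability at least $1-\delta$,
$$\mathcal R_{1-1/e}(T)\ \le\ C\left(\frac{d\sqrt T}K+\sqrt{\frac TK}\right)\log\frac{4T}\delta.$$
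The same bound holds for $\mathcal R^{\gamma_K}(T)$ with $\gamma_K=\dfrac{K+1}{K+e^{1/e}}$.

**Discussion of Theorem 3.** We have $\gamma_2\approx0.87$, $\gamma_3\approx0.90$, and $\gamma_{10}\approx0.96$. For $K\ge3$ this also exceeds the unrounded constant, about $0.88$, in Theorem 1 of Ann et al. The leading term of the regret is smaller than theirs by a factor of order $\min\{d,\sqrt K\}$. The gain in $K$ comes from the anchor. Whenever uncertainty about $\theta^*$ is costly, the anchor contains items whose comparison is uncertain, and the user's choice among them is informative without a no-purchase event. Our optimality claims concern $\mathcal R_\rho$; we do not claim that $\gamma_K$ is the best multiplicative factor.

**Remark 1 (Earlier lower bounds).** For $g_t\equiv0$ and large $d$ and $K$, Theorem 3 is incompatible with the $\Omega(d\sqrt{T/K})$ lower bound stated for MNL bandits by Lee and Oh (2024, Theorem 1). Their divergence bound, as reproduced in Lemma D.2 of Ann et al., applies the chain rule to auxiliary assortments made of $K$ copies of one item. The chain rule requires the assortments that were actually offered, and a mixed assortment can have divergence larger by a factor of order $K$. We do not use that lemma. Theorem 2(b) obtains the rate $d\sqrt{T/K}$ for exact DMNL regret from a different instance.

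**Remark 2 (Running time).** Algorithm 1 makes $O(N^7)$ calls to LS per round. With $s=0$ it makes three. In that case $\rho_+=\rho_-$, and the same proof gives the same bound for $\mathcal R_{\rho_-}(T)$, where $\rho_-\ge1-1/e-6.4/K$.

## 5 Conclusion

An efficient DMNL learner needs to discount only the diversity weight. The best constant discount is $1-1/e$, and the minimax regret at that discount is $\tilde\Theta(d\sqrt T/K+\sqrt{T/K})$. Boundedness and monotone submodularity suffice for this result. Our contribution is theoretical: the constants are large, and we report no experiments. Whether the same guarantee is possible at the $O(NK)$ cost of a greedy construction remains open.

# Appendix

## A Definitions and Notations

A set function $g$ is *monotone* if $g(S)\le g(S')$ whenever $S\subseteq S'$. It is *submodular* if $g(S+j)-g(S)\ge g(S'+j)-g(S')$ whenever $S\subseteq S'$ and $j\notin S'$.

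| Symbol | Meaning |
|---|---|
| $\mathcal I$ | the interval $[\log K-1,\log K+2]$ |
| $\mu$ | $\min_{y\in\mathcal I}\sigma'(y)$, which is $\Theta(1/K)$ by Lemma E.1 |
| $L(S)$, $\hat L(S)$ | $L_t(S,\theta^*)$ and $L_t(S,\hat\theta_t)$ |
| $f(S)$ | the true log-odds $L(S)+\lambda^*g_t(S)$ |
| $q_S$ | the no-purchase probability $1/(1+e^{f(S)})$ |
| $\mathbb E_t$ | expectation given everything that precedes the coin $a_t$ |
| $\mathcal E_t$ | the event $\lVert\hat w_t-w^*\rVert_{V_t}\le\beta/70$ |

For $S\in\mathcal S_K$ and $\rho\in[0,1]$, we have $L(S)+\rho\lambda^*g_t(S)\in\mathcal I$. We omit the index $t$ when the round is fixed.

## B Proof of Theorem 1

We prove a more general statement, which also covers the anchor and the challenger.

**Lemma B.1.** Let $\|\theta\|_2\le1$ and $\lambda\ge0$, and let $S$ satisfy (1). Let $P\subseteq O\in\mathcal S_K$, and let $\pi:S\setminus O\to O\setminus S$ be a bijection. Suppose that for each $i\in S\setminus O$,
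$$\Psi(S-i+\pi(i))-\Psi(S)\ge\psi_i^+-\psi_i^-\qquad\text{with }\psi_i^+,\psi_i^-\ge0.$$
Then
$$L(S,\theta)+\lambda g(S)\ge L(O,\theta)+\lambda\big[(1-e^{-\tau})g(O)+e^{-\tau}g(P)\big]+\sum_{i\in S\setminus O}\big(\tfrac13\psi_i^+-3\psi_i^-\big)-3\varepsilon.$$

*Proof.* **The diversity term.** Put $F(u)=\mathbb E\,g(S^u)$. For $j\notin P$, define
$$\partial_j(u)=\mathbb E\big[g(S^u+j)-g(S^u-j)\big]\ge0,\qquad b_j=\frac1\eta\int_0^1e^{\tau(u-1)}\partial_j(u)\,du.$$
Let $i\in S\setminus P$ and $o\notin S$. Conditioning on the items of $S-i$ gives
$$G_P(S-i+o)-G_P(S)=\frac1\eta\int_0^1e^{\tau(u-1)}\,\mathbb E\big[g(S^u-i+o)-g(S^u+i)\big]\,du\ \ge\ b_o-b_i.\tag{4}$$
The inequality uses $g(S^u-i+o)-g(S^u-i)\ge g(S^u+o)-g(S^u)$.

By the chain rule, $\sum_{i\in S\setminus P}\partial_i(u)=F'(u)$. By submodularity and monotonicity,
$$\sum_{o\in O\setminus P}\partial_o(u)\ge\mathbb E\big[g(S^u\cup O)-g(S^u)\big]\ge g(O)-F(u).$$
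Since $\eta\ge1$ and $\tau=\eta^{-2}$, we obtain
$$\begin{aligned}\frac1\eta\sum_{o\in O\setminus S}b_o-\eta\sum_{i\in S\setminus O}b_i&\ge\frac1\eta\sum_{o\in O\setminus P}b_o-\eta\sum_{i\in S\setminus P}b_i\\&\ge\int_0^1e^{\tau(u-1)}\big[\tau g(O)-\tau F(u)-F'(u)\big]\,du\\&=(1-e^{-\tau})g(O)+e^{-\tau}g(P)-g(S).\end{aligned}\tag{5}$$

**The relevance term.** Let $W(\cdot)=e^{L(\cdot,\theta)}$ and $y_i=W(S-i+\pi(i))/W(S)$. Every item weight lies in $[1/e,e]$, so both $y_i$ and $1/y_i$ are at most $\bar y=1+(e^2-1)/K$.

Write $y_i-1=\Lambda_i\log y_i$, where $\Lambda_i$ is the logarithmic mean of $1$ and $y_i$. This mean lies between $\sqrt{y_i}$ and $(1+y_i)/2$. Since $\sqrt{\bar y}\le(1+\bar y)/2\le\eta$, we have $\Lambda_i\in[1/\eta,\eta]$.

By (1) and (4),
$$\log y_i\le\big(\lambda b_i+\psi_i^-+\varepsilon/K\big)-\big(\lambda b_{\pi(i)}+\psi_i^+\big).$$
Both brackets are nonnegative, so multiplying by $\Lambda_i$ gives
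$$y_i-1\le\eta\big(\lambda b_i+\psi_i^-+\varepsilon/K\big)-\eta^{-1}\big(\lambda b_{\pi(i)}+\psi_i^+\big).$$
Because $W$ is additive,
$$L(O,\theta)-L(S,\theta)\le\frac{W(O)}{W(S)}-1=\sum_{i\in S\setminus O}(y_i-1).$$
Substitute the bound on $y_i-1$, apply (5), and use $\eta\le3$. ∎

*Proof of Theorem 1 and of (2).* Order the items of $O$ greedily with respect to $g$, and let $P$ consist of the first $s$ items. The marginal gains are nonincreasing and $g(\emptyset)\ge0$, so $g(P)\ge(s/K)g(O)$. Hence
$$(1-e^{-\tau})g(O)+e^{-\tau}g(P)\ge\rho_+g(O).\tag{6}$$
Lemma B.1 with this seed proves the theorem.

For (2), note that $1-6.4/K\le\tau\le1$. This gives $e^{-\tau}\le e^{-1}+6.4/K$, which is the bound on $\rho_-$. If $K\le7$, then $\rho_+=1$. If $K\ge8$, then
$$(1-7/K)e^{-\tau}\le e^{-1-0.6/K}\le e^{-1}-\frac1{5K}.\qquad∎$$

**Lemma B.2.** Suppose $0\le\lambda\le2$ and $|\Psi|\le\bar\Psi$. There is a routine that always returns a set in $\mathcal S_K$ and satisfies (1) with probability at least $1-\delta'$. Its running time is polynomial in $N$, $d$, $\bar\Psi$, $1/\varepsilon$, and $\log(1/\delta')$.

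*Proof.* By the identity in (4), the change in $G_P$ under a swap is the mean of a random variable in $[-1,1]$. One sample takes two oracle calls. By Hoeffding's inequality, $O(K^2\varepsilon^{-2})$ samples, times a logarithmic factor, estimate the change in $\Phi$ to within $\varepsilon/(3K)$.

Start from any set in $\mathcal S_K$ that contains $P$. Make a swap whenever some estimate exceeds $2\varepsilon/(3K)$. If all estimates are accurate, each swap gains at least $\varepsilon/(3K)$, and (1) holds at termination. Since $0\le G_P\le K$, there are then at most $3K(2+2K+2\bar\Psi)/\varepsilon$ swaps. Stop if this count is exceeded, and take a union bound over all estimates. ∎

## C Lower Bound

All instances below are the same in every round.

### C.1 Proof of Theorem 2(a) and 2(b)

**A hypercube family.** For each type $b\in\{\pm1\}^d$, take $K$ items with feature $b/\sqrt d$. Let $n_b$ be the number of items of type $b$ in $S$, and put
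$$g(S)=1-\prod_b\Big(1-\frac{n_b}K\Big),\qquad\chi(S)=1-\max_b\frac{n_b}K.$$
The value $g(S)$ is the probability that $S$ meets a random set with one uniformly chosen item of each type. Hence $g$ is monotone and submodular. If $|S|\le K$, every type other than a most frequent one has $n_b/K\le1/2$. Since $1-y\ge4^{-y}$ on $[0,1/2]$, we get $g(S)\le1-\chi(S)/4$.

For $\nu\in\{\pm1\}^d$ and $\xi\in(0,1/2]$, let $\theta^*=\xi\nu/\sqrt d$. Let $\phi_j^\nu(S)$ be the fraction of the $K$ slots that are empty or hold an item with $b_j\ne\nu_j$. An item at Hamming distance $m$ from $\nu$ has weight $e^{\xi-2\xi m/d}\le e^\xi(1-\xi m/d)$. Counting each empty slot as $m=d$ gives
$$L(S)\le\log K+\xi-\frac\xi d\sum_j\phi_j^\nu(S).$$

We use two cases: $\lambda^*=0$ with any $\rho$, and $\lambda^*=1/2$ with $\rho=1$. In both, the benchmark is $\sigma(\log K+\xi+\lambda^*)$. By Lemma E.1(ii), offering $S$ incurs regret at least
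$$\mu\Big(\frac\xi d\sum_j\phi_j^\nu(S)+\frac{\lambda^*\chi(S)}4\Big).\tag{7}$$

Let $\nu'$ differ from $\nu$ only in coordinate $j$. Then $\phi_j^\nu+\phi_j^{\nu'}\ge1$. Suppose that the laws of the history satisfy $\mathrm{KL}(\mathbb P_\nu\|\mathbb P_{\nu'})\le1/2$ for all such pairs. Pinsker's inequality then gives
$$\mathbb E_\nu\sum_t\phi_j^\nu(S_t)+\mathbb E_{\nu'}\sum_t\phi_j^{\nu'}(S_t)\ge T/2.$$
Averaging (7) over $\nu$ shows that some instance has
$$\mathbb E\,\mathcal R_\rho(T)\ge\mu\xi T/4.\tag{8}$$

**The first term of (a).** Take $\lambda^*=0$ and $\xi=d/(2\sqrt T)$. Flipping one coordinate of $\nu$ changes each item's logit by $\pm2\xi/d$. By Lemma E.2 and the chain rule, the divergence is at most $2\xi^2T/d^2=1/2$. So (8) gives $\Omega(d\sqrt T/K)$.

**Part (b).** Take $\lambda^*=1/2$. We may assume that the expected regret is at most $d\sqrt{T/K}$ on every instance, since otherwise there is nothing to prove. Then (7) and $T\ge d^2K^3$ give
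$$\mathbb E_\nu\sum_t\chi(S_t)\le Cd\sqrt{KT}\le CT/K.$$

For logits in $[-1,1]$, the choice falls outside the most frequent type with probability at most $C(\chi(S)+1/K)$. This is trivial when $\chi(S)\ge1/2$. Otherwise that type has at least $K/2$ items, and there are at most $K\chi(S)+1$ other options. The change in logit is constant on that type, so Lemma E.2 gives
$$\mathrm{KL}(\mathbb P_\nu\|\mathbb P_{\nu'})\le\frac{C\xi^2}{d^2}\,\mathbb E_\nu\sum_t\Big(\chi(S_t)+\frac1K\Big)\le\frac{C\xi^2T}{d^2K}.$$
Choose $\xi=cd\sqrt{K/T}$ with $c$ small. Then (8) gives $\Omega(d\sqrt{T/K})$.

**The second term of (a).** Take $K$ items with feature $e_1$, and a set $Y$ of $K$ items with feature $0$. Let
$$g(S)=\frac{|S\cap Y|}K,\qquad\xi=\frac1{200}\sqrt{\frac KT},\qquad\theta^*=\frac\xi4e_1,\qquad\lambda^*\in\{0,\xi\}.$$
Then $L(S)\le\log K+\xi/4-\xi g(S)/8$.

- If $\lambda^*=0$, the regret of $S$ is at least $\mu\xi g(S)/8$, by Lemma E.1(ii).
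- If $\lambda^*=\xi$, the benchmark is at least $\sigma(\log K+\xi/2)$, while $f(S)\le\log K+\xi/4+\xi g(S)$. By Lemma E.1(i), the regret of $S$ is at least $\mu\xi\big(\frac14-21g(S)\big)$.

Between the two instances, all item logits differ by $\xi g(S)$, and the outside option has probability at most $1/(1+|S|)$. By Lemma E.2, each round contributes divergence at most
$$\frac{\xi^2g(S)^2}{2(1+|S|)}\le\frac{\xi^2}{2K}.$$
The two histories are therefore within total variation distance $1/400$.

Put $\bar g=T^{-1}\sum_tg(S_t)$. Either $\mathbb E\bar g\ge1/400$ under $\lambda^*=0$, or $\mathbb E\bar g\le1/200$ under $\lambda^*=\xi$. In each case, that instance has expected regret $\Omega(\mu\xi T)=\Omega(\sqrt{T/K})$. Taking the larger of the two lower bounds proves (a). ∎

### C.2 Proof of Theorem 2(c)

Fix a rational $\rho'\in(1-1/e,\rho)$, and take a coverage instance from Lemma E.3. Let $d=1$, $x_{ti}=0$, $\theta^*=0$, and $\lambda^*=1$. Let $g(S)$ be the fraction of the universe covered by $S$.

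Simulate the policy for $T$ rounds, and accept if it ever offers a set with $g(S_t)>\rho'$. A no-instance is never accepted. In a yes-instance, each round with $g(S_t)\le\rho'$ incurs regret at least $\mu(\rho-\rho')$, by Lemma E.1(ii). For some $T$ polynomial in $N$, the total $T\mu(\rho-\rho')$ exceeds the assumed regret bound. We therefore accept with probability at least $1/2$.

Simulating the choices to polynomial precision keeps this probability above $1/4$. Repetition then gives $\mathrm{NP}\subseteq\mathrm{RP}$. ∎

## D Regret Upper Bound of Algorithm 1 (AC-DMNL)

### D.1 Technical Lemmas

The first lemma combines the standard likelihood-ratio argument (see Zhang, 2006) with the elliptical potential argument (see Abbasi-Yadkori et al., 2011).

**Lemma D.1.** If $c_0$ is large enough, then $\mathcal E_1,\dots,\mathcal E_T$ all hold with probability at least $1-\delta/4$. Moreover, $\sum_tU_t\le Cd\iota\sqrt T$ always holds.

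*Proof.* Fix $w$ in the unit ball. For $i\in A_t\cup\{0\}$, put $p_i=p_t(i\mid A_t,w^*)$ and $\ell_i=\log\big(p_t(i\mid A_t,w)/p_i\big)$. All logits lie in $[-\sqrt2,\sqrt2]$, so $p_i\ge c/K$ and $|\ell_i|\le C$. The squared Hellinger distance therefore satisfies
$$H_t(w):=\frac12\sum_ip_i\big(e^{\ell_i/2}-1\big)^2\ge\frac cK\sum_i\ell_i^2\ge\frac c{K^2}\sum_{i,j}(\ell_i-\ell_j)^2=c\,\|w-w^*\|_{M_t}^2.$$

The anchor is offered with probability $\alpha$, so
$$\mathbb E_t\sqrt{\frac{p_t(i_t\mid S_t,w)}{p_t(i_t\mid S_t,w^*)}}\le1-\alpha H_t(w).$$
It follows that $\exp\big(\frac12(\mathcal L_t(w)-\mathcal L_t(w^*))+\alpha\sum_{k<t}H_k(w)\big)$ is a nonnegative supermartingale. Apply Ville's inequality on a $1/T$-net of the unit ball with at most $(3T)^{d+1}$ points. With probability at least $1-\delta/4$, every net point $w$ satisfies, for all $t$,
$$\alpha\sum_{k<t}H_k(w)\le\tfrac12\big(\mathcal L_t(w^*)-\mathcal L_t(w)\big)+Cd\iota.$$

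Take the net point $w$ nearest to $\hat w_t$. Each term of $\mathcal L_t$ is $2$-Lipschitz, so $\mathcal L_t(w)\ge\mathcal L_t(w^*)-3$. Hence $\|w-w^*\|_{V_t}^2\le Cd\iota$. Since $\operatorname{tr}M_k\le6$, we also have $\|w-\hat w_t\|_{V_t}^2\le(1+6T)/T^2$. This proves the first claim.

For the second, let $u_t=\operatorname{tr}(V_t^{-1}M_t)\le6$. Then $\det V_{t+1}\ge(1+u_t)\det V_t$ and $u_t\le4\log(1+u_t)$. Therefore $\sum_tu_t\le4(d+1)\log(1+6T)$, and Cauchy–Schwarz completes the proof. ∎

**Lemma D.2.** On $\mathcal E_t$, the following hold.

(i) $\big|[L(S)-L(S')]-[\hat L(S)-\hat L(S')]\big|\le D(S,S')$ for all $S,S'\in\mathcal S_K$.

(ii) $|q_A-\hat q|\le U$.

(iii) $D(A,A)\le U$.

*Proof.* On the unit ball, the gradient of $L(S,\theta)-L(S',\theta)$ equals $\sum_{i\in S,j\in S'}\pi_i\pi'_j(x_i-x_j)$. Here $\pi$ and $\pi'$ are the softmax distributions on $S$ and $S'$, and their entries are at most $e^2/K$. Since $e^4<70$, the mean value theorem gives (i).

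The gradient of $p(0\mid A,w)$ equals $-\sum_{i\in A}p(0\mid A,w)\,p(i\mid A,w)\,z_i(A)$. On the unit ball, each product of probabilities is at most $e^{3\sqrt2}/K^2<70/K^2$. Hence
$$|q_A-\hat q|\le\frac\beta{K^2}\sum_{i\in A}\|z_i(A)-z_0(A)\|_{V^{-1}}\le U.$$
The last step and (iii) both follow from Cauchy–Schwarz. ∎

**Lemma D.3.** If $c_4$ is large enough, the probability that all $\mathcal E_t$ hold and $\lambda^*$ leaves the maintained interval is at most $\delta/4$.

*Proof.* Condition on the history at the start of a phase, and let $\lambda_0=\underline\lambda+\Delta/2$. Consider an informative round of this phase in which $\mathcal E_t$ holds. Both conditions are determined before the coin is drawn.

Put $r=f(B)-f(A)$. Then $q_A/q_B=q_A+(1-q_A)e^r$, so
$$\mathbb E_tZ_t=h\,(q_A-Qq_B)=h\,q_B\Big[(1-q_A)(e^r-e^{\tilde r})+(q_A-\hat q)(1-e^{\tilde r})\Big].$$
We have $|r|,|\tilde r|\le3$ and $1-q_A\ge2/(2+e)$. Hence $(1-q_A)(e^r-e^{\tilde r})=m(r-\tilde r)$ for some $m\ge1/50$, and $|1-e^{\tilde r}|\le20$. Lemma D.2 and (3) now give
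$$\mathbb E_tZ_t=h\,q_B\,m\big[(\lambda^*-\lambda_0)h+E\big],\qquad|E|\le D(A,B)+1000\,U\le\frac{\Delta|h|}8.$$

Suppose $\lambda^*$ lies in the top quarter of the interval, so that $\lambda^*-\lambda_0\ge\Delta/4$. Since $q_A$ and $q_B$ are $\Theta(1/K)$,
$$\mathbb E_tZ_t\ge\frac{c\Delta h^2}K,\qquad\mathbb E_tZ_t^2\le\frac{Ch^2}K,\qquad|Z_t|\le C.$$
Let $\zeta$ be a sufficiently small constant multiple of $\Delta$. Using $e^{-y}\le1-y+y^2$ for $|y|\le1$, we get
$$\mathbb E_te^{-\zeta Z_t}\le\exp(-c\Delta^2h_t^2/K).$$
Thus $\exp\sum_t(-\zeta Z_t+c\Delta^2h_t^2/K)$, with the sum over these rounds, is a nonnegative supermartingale.

The weight $\lambda^*$ is lost only if the phase ends with $Z\le0$. If all $\mathcal E_t$ hold, the supermartingale is then at least $e^{cc_4\iota}$. By Ville's inequality, this has probability at most $\delta/(4T)$ when $c_4$ is large.

The bottom quarter is symmetric, and the middle half is never deleted. A union bound over at most $T$ phases completes the proof. ∎

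**Lemma D.4.** Suppose that $\mathcal E_t$ holds, that $\lambda^*\in[\underline\lambda,\underline\lambda+\Delta]$, and that all calls to LS in round $t$ satisfy (1). For $O\in\mathcal S_K$, put $v=\max\{0,\rho_+g(O)-g(A)\}$. Then
$$f(A)\ge L(O)+\rho_-\lambda^*g(O)+\big(\tfrac{c_1}3-1\big)D(A,O)-\Delta v-16c_1U-3\varepsilon,\tag{9}$$
$$f(B)\ge L(O)+\rho_+\lambda^*g(O)-(3c_2+1)D(A,O)+\Delta v+\big(\tfrac{c_2}3-1\big)D(A,B)-2\Delta|h|-3\varepsilon.\tag{10}$$

*Proof.* **The anchor.** Here $\Psi(S)=c_1D(S,S)$. Let $i\in A$ and $o\notin A$. The triangle inequality gives $D(o,j)\ge D(o,i)-D(i,j)$ and $D(o,i)\ge D(o,A)-D(i,A)$. Since $K-1\ge K/2$,
$$\begin{aligned}\Psi(A-i+o)-\Psi(A)&=\frac{2c_1}{K^2}\sum_{j\in A-i}\big[D(o,j)-D(i,j)\big]\\&\ge\frac{2c_1}{K^2}\big[(K-1)D(o,i)-2K\,D(i,A)\big]\\&\ge\frac{c_1}K\big[D(o,A)-5D(i,A)\big].\end{aligned}$$
Take $\psi_i^+=c_1D(\pi(i),A)/K$ and $\psi_i^-=5c_1D(i,A)/K$. Then
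$$\sum_i\psi_i^+\ge c_1\big[D(A,O)-D(A,A)\big],\qquad\sum_i\psi_i^-\le5c_1D(A,A).$$
Lemma B.1 with the empty seed yields
$$\hat L(A)+\underline\lambda g(A)\ge\hat L(O)+\rho_-\underline\lambda g(O)+\tfrac{c_1}3D(A,O)-16c_1D(A,A)-3\varepsilon.$$
Since $\rho_-\le\rho_+$, we have $(\lambda^*-\underline\lambda)\big(g(A)-\rho_-g(O)\big)\ge-\Delta v$. Adding this inequality and applying Lemma D.2(i) and (iii) gives (9).

**The challenger.** Let $P\subseteq O$ be the seed from (6). For either trial value $\lambda$, let $S$ be the corresponding output of LS. Take $\psi_i^+=c_2D(i,A)/K$ and $\psi_i^-=c_2D(\pi(i),A)/K$. Including the items of $S\cap O$ in both sums can only lower the expression in Lemma B.1, so
$$\sum_i\big(\tfrac13\psi_i^+-3\psi_i^-\big)\ge\tfrac{c_2}3D(S,A)-3c_2D(O,A).$$
By Lemma B.1, the index of $S$ is at least
$$\hat L(O)+\lambda\big(\rho_+g(O)-g(A)\big)-3c_2D(A,O)-3\varepsilon.$$

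Choose $\lambda=\underline\lambda+2\Delta$ if $v>0$, and $\lambda=\underline\lambda$ otherwise. In both cases $(\lambda-\lambda^*)\big(\rho_+g(O)-g(A)\big)\ge\Delta v$. The set $B$ has the largest index, and its trial value is within $2\Delta$ of $\lambda^*$. Therefore
$$\hat L(B)+\lambda^*h+2\Delta|h|-\tfrac{c_2}3D(A,B)\ge\hat L(O)+\lambda^*\big(\rho_+g(O)-g(A)\big)+\Delta v-3c_2D(A,O)-3\varepsilon.$$
Apply Lemma D.2(i) with $D(B,O)\le D(A,B)+D(A,O)$ to obtain (10). ∎

### D.2 Proof of Theorem 3

There are at most $T(1+2N^s)$ calls to LS. Each has $0\le\lambda\le2$ and $|\Psi|\le2c_1\beta$. By Lemma B.2, they take polynomial time and all satisfy (1) with probability at least $1-\delta/4$. The remaining steps also take polynomial time. Together with Lemmas D.1 and D.3, this shows that the hypotheses of Lemma D.4 hold in every round with probability at least $1-3\delta/4$. We work on that event.

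**One round.** Let $\rho=1-1/e$, and let $O\in\mathcal S_K$ attain the benchmark. Put $\Gamma=\lambda^*g(O)$ and $y^*=L(O)+\rho\Gamma$. The regret averaged over the coin is
$$\bar r_t=\sigma(y^*)-\alpha\,\sigma(f(A))-(1-\alpha)\,\sigma(f(B)).$$
By (2), (9), and (10),
$$f(A)-y^*\ge\big(\tfrac{c_1}3-1\big)D(A,O)-\Big[\Delta v+\tfrac{6.4\Gamma}K+16c_1U+3\varepsilon\Big],$$
$$f(B)-y^*\ge\Big[\Delta v+\tfrac\Gamma{5K}+42c_3D(A,B)\Big]-\Big[(3c_2+1)D(A,O)+2\Delta|h|+3\varepsilon\Big].$$
The values $f(A)$, $f(B)$, and $y^*$ lie in $\mathcal I$. Apply Lemma E.1(i) to both inequalities, and average them with weights $\alpha$ and $1-\alpha$. In the resulting lower bound on $-\bar r_t/\mu$, every term that depends on $O$ has a nonnegative coefficient:

| Term | Coefficient |
|---|---|
| $D(A,O)$ | $\alpha(c_1/3-1)-21(1-\alpha)(3c_2+1)\ge0$ |
| $\Delta v$ | $(1-\alpha)-21\alpha\ge0$ |
| $\Gamma/K$ | $(1-\alpha)/5-134.4\,\alpha\ge0$ |

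Dropping these terms leaves
$$\bar r_t/\mu\le42(1-\alpha)\big(\Delta|h|-c_3D(A,B)\big)+336\,\alpha c_1U+63\varepsilon.$$
If the round is not informative, then $\Delta|h|-c_3D(A,B)\le c_3U$. Writing $\Delta_t$ for the interval length in round $t$, we conclude that
$$\bar r_t\le\frac CK\Big(U_t+\varepsilon+\Delta_t|h_t|\,\mathbf 1\{t\text{ is informative}\}\Big).\tag{11}$$

**Summing over rounds.** A completed phase has $T\ge J\ge\Delta^{-2}$, and $\Delta$ shrinks by the factor $3/4$ after each phase. So there are at most $C\iota$ phases. Within one phase, the informative rounds satisfy $\sum_t\Delta_t^2h_t^2\le c_4K\iota+1$. By Cauchy–Schwarz,
$$\sum_{t\text{ informative}}\Delta_t|h_t|\le C\iota\sqrt{KT}.$$
Combining this with (11), Lemma D.1, and $\varepsilon=T^{-1/2}$ gives
$$\sum_t\bar r_t\le\frac CK\big(d+\sqrt K\big)\iota\sqrt T.$$

Finally, $\mathcal R_\rho(T)-\sum_t\bar r_t$ is a sum of martingale differences, each bounded in absolute value by $|\sigma(f(A))-\sigma(f(B))|\le63\mu$. By Azuma's inequality, this sum is at most $C\sqrt{T\iota}/K$ with probability at least $1-\delta/4$. A union bound proves the claim for $\mathcal R_{1-1/e}(T)$, and Proposition 1 gives the claim for $\mathcal R^{\gamma_K}(T)$. ∎

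For Remark 2, take $s=0$ and $\rho=\rho_-=\rho_+$. The terms in $\Gamma/K$ disappear, and the rest of the proof is unchanged.

## E Auxiliary Lemmas

**Lemma E.1.** We have $\mu=\Theta(1/K)$, and $\mu\le\sigma'\le21\mu$ on $\mathcal I$. Moreover:

(i) If $y,y'\in\mathcal I$, $a,b\ge0$, and $y-y'\ge a-b$, then $\sigma(y)-\sigma(y')\ge\mu(a-21b)$.

(ii) If $y\in[\log K,\log K+2]$, $a\in[0,1]$, and $y'\le y-a$, then $\sigma(y)-\sigma(y')\ge\mu a$.

*Proof.* The first sentence follows from $|(\log\sigma')'|\le1$, $\sigma'(\log K)=K/(K+1)^2$, and $e^3<21$. The mean value theorem gives (i). For (ii), apply (i) to $y$ and $y-a$, and use the monotonicity of $\sigma$. ∎

**Lemma E.2.** Let $p^u$ be the softmax distribution with logit vector $y+u\varphi$. Then
$$\mathrm{KL}(p^0\|p^1)\le\tfrac12\max_{u\in[0,1]}\operatorname{Var}_{i\sim p^u}(\varphi_i).$$

*Proof.* Put $\Lambda(u)=\log\sum_ie^{y_i+u\varphi_i}$. The divergence equals $\Lambda(1)-\Lambda(0)-\Lambda'(0)$, and $\Lambda''(u)$ is the stated variance. Taylor's theorem gives the bound. ∎

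**Lemma E.3 (Feige, 1998, proof of Theorem 5.3).** Fix $\rho'\in(1-1/e,1)$. Given $N$ subsets of a finite universe and an integer $K$, it is NP-hard to distinguish yes-instances, in which some $K$ subsets cover the universe, from no-instances, in which any $K$ subsets cover at most a $\rho'$ fraction of it.
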